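# A Short Proof of the Global Convergence of a Filter–SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Leyffer and Toint proved that their trust region filter–SQP algorithm either fails in its restoration phase, stops at a Kuhn–Tucker point, or has a feasible accumulation point that is a Kuhn–Tucker point or violates the Mangasarian–Fromovitz constraint qualification. They assume that the sampled points lie in a compact set, that the problem functions are twice continuously differentiable, that the Hessian approximations are bounded, and that the subproblems are solved globally. We give a short, self-contained proof of this theorem under the same assumptions.

The idea is to examine the first iteration at which the infeasibility and the accepted predicted reduction together fall below a tolerance. No earlier filter entry can obstruct a suitably short step at that iteration, and first order conditions follow by letting the tolerance tend to zero.

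**Keywords** nonlinear programming, global convergence, filter, SQP, trust region.

**AMS subject classifications:** 65K05, 90C30, 90C55

## 1 Introduction

Filters were introduced by Fletcher and Leyffer [4] as an alternative to penalty functions in nonlinear programming (NLP). Fletcher, Leyffer and Toint [5] then proved global convergence for a sequential quadratic programming (SQP) algorithm with a filter and a trust region. Their proof uses six lemmas and a corollary. Its central lemma constructs an interval of good trust region radii, valid throughout a neighbourhood of a non-stationary feasible point. This interval is compared with the filter in two different ways, according to whether finitely or infinitely many entries are made. A further estimate of the same kind shows that the inner loop is finite.

This paper proves the same theorem, for the same algorithm and under the same assumptions, from two short lemmas. We attach one number $\delta^{(k)}$ to each iteration, namely its infeasibility plus the positive predicted reduction, if any, that it accepts. The first lemma shows that these numbers have infimum zero. The second shows that, at the first iteration where $\delta^{(k)}$ falls to order $t^2$, no step of length at most $t$ that satisfies the linearized constraints can reduce the linearized objective by more than order $t^2$. Neither lemma involves a limit point or a constraint qualification. Dividing by $t$ and letting $t\to0$ gives both the finiteness of the inner loop and the stationarity result. Beyond elementary analysis we use only Farkas' lemma.

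Later work has taken two main directions. One adapts the plan of [5] to other algorithms, as in the SLP–filter method of Chin and Fletcher [2] and the funnel method of Kiessling, Leyffer and Vanaret [8]. The other, due to Gonzaga, Karas and Vanti [6] and Ribeiro, Karas and Gonzaga [10], derives convergence of a general filter scheme from an efficiency hypothesis on the step, which must then be verified for each method. Section 4 compares our argument with this work and gives two extensions.

## 2 The Filter–SQP Algorithm

The problem is

$$P:\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I),$$

with $m$ constraints in all. Infeasibility is measured by

$$h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max(0,c_i(x)).$$

Write $g=\nabla f(x)$, $c_i=c_i(x)$ and $a_i=\nabla c_i(x)$, and let a superscript $(k)$ indicate evaluation at the iterate $x^{(k)}$. Given a matrix $B$ and a radius $\rho>0$, the subproblem is

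$$QP(x,\rho):\qquad
\begin{array}{ll}
\underset{d\in\mathbb R^n}{\text{minimize}} & q(d)=g^Td+\tfrac12d^TBd\\
\text{subject to} & c_i+a_i^Td=0\ \ (i\in\mathcal E),\quad c_i+a_i^Td\le0\ \ (i\in\mathcal I),\quad \|d\|_\infty\le\rho .
\end{array}$$

It is called *compatible* if it has a feasible point. The predicted and actual reductions for a step $d$ are $\Delta q=-q(d)$ and $\Delta f=f(x)-f(x+d)$.

Fix parameters $0<\gamma<\beta<1$, $0<\sigma<1$, $\rho^\circ>0$ and $u>0$. A point $x$ is *acceptable* to a pair $(\bar h,\bar f)$ if

$$h(x)\le\beta\bar h\qquad\text{or}\qquad f(x)+\gamma h(x)\le\bar f. \tag{2.1}$$

This is the slanting envelope of [2]. The *filter* is a list of pairs, and a point is acceptable to the filter if it is acceptable to each of them. When a pair $(\bar h,\bar f)$ is included, all entries $(h',f')$ with $h'\ge\bar h$ and $f'\ge\bar f$ are deleted. Deletion does not change the set of acceptable points, because acceptability to $(\bar h,\bar f)$ implies acceptability to any such $(h',f')$.

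The algorithm, which appears in [5] as a flow diagram, starts with $k=1$ and the single filter entry $(u,-\infty)$.

1. *Restoration.* Find a point $x^{(k)}$ acceptable to the filter, and a finite $\rho\ge\rho^\circ$, such that $QP(x^{(k)},\rho)$ is compatible.
2. If $x^{(k)}$ is a Kuhn–Tucker (KT) point of $P$, stop. Otherwise fix the matrix $B=B^{(k)}$.
3. If $QP(x^{(k)},\rho)$ is incompatible, include $(h^{(k)},f^{(k)})$ in the filter, increase $k$ by one and go to Step 1. Otherwise let $d$ be a global solution.
4. Accept $d$ if both of the following hold. If either fails, halve $\rho$ and go to Step 3.
   - (a) $x^{(k)}+d$ is acceptable to the filter and to $(h^{(k)},f^{(k)})$.
   - (b) $\Delta q\le0$ or $\Delta f\ge\sigma\Delta q$.
5. If $\Delta q\le0$, include $(h^{(k)},f^{(k)})$ in the filter. Set $x^{(k+1)}=x^{(k)}+d$, increase $k$ by one, choose a finite $\rho\ge\rho^\circ$ and go to Step 2.

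Steps 3 and 4 form the *inner loop*. An iteration is *f–type* if it accepts a step with $\Delta q>0$, and *h–type* if it includes its pair in the filter. By construction, $x^{(k)}$ is acceptable to $(h^{(j)},f^{(j)})$ for every h–type iteration $j<k$.

Call a run *non-terminating* if Step 1 always succeeds and Step 2 never stops it. Such a run has either infinitely many iterations or a last iteration whose inner loop is endless. We do not exclude the latter in advance. Define

$$\delta^{(k)}=h^{(k)}+p^{(k)},\qquad
p^{(k)}=\begin{cases}\Delta q\text{ of the accepted step}&\text{if iteration }k\text{ is f–type},\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 1** *In a non-terminating run for which $\{f^{(k)}\}$ and $\{h^{(k)}\}$ are bounded, $\inf_k\delta^{(k)}=0$.*

**Proof** If the inner loop of iteration $k$ is endless, then $QP(x^{(k)},\rho)$ is compatible for arbitrarily small $\rho$. Letting $\rho\to0$ in its constraints gives $h^{(k)}=0$, so $\delta^{(k)}=0$.

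Otherwise there are infinitely many iterations. If infinitely many are h–type, let $\mathcal S$ be a subsequence of these on which $f^{(k)}$ converges. If not, let $\mathcal S$ be a tail of f–type iterations, on which $0<\sigma p^{(k)}\le f^{(k)}-f^{(k+1)}$. In both cases $f^{(k)}$ converges and $p^{(k)}\to0$ on $\mathcal S$. Also, for consecutive members $j<k$ of $\mathcal S$, the point $x^{(k)}$ is acceptable to $(h^{(j)},f^{(j)})$, so that

$$h^{(k)}\le\beta h^{(j)}+|f^{(j)}-f^{(k)}|/\gamma .$$

Thus the finite number $\ell=\limsup_{k\in\mathcal S}h^{(k)}$ satisfies $\ell\le\beta\ell$. Hence $\ell=0$, and $\delta^{(k)}\to0$ on $\mathcal S$. *q.e.d.*

## 3 A Global Convergence Proof

We work under the hypotheses of [5].

**Standard Assumptions**

1. A compact set $X$ contains every point that the algorithm samples.
2. The functions $f$ and $c_i$ are of class $C^2$ on an open set containing $X$.
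3. For some $M>0$, $\|B^{(k)}\|_2\le M$ for every $k$.

Let $x$ be feasible, and let $\mathcal A$ be its set of active inequality constraints. By Farkas' lemma (see [9]), $x$ is a KT point if and only if $g^Ts\ge0$ for every $s$ such that

$$a_i^Ts=0\ \ (i\in\mathcal E),\qquad a_i^Ts\le0\ \ (i\in\mathcal A). \tag{3.1}$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if the $a_i$, $i\in\mathcal E$, are linearly independent and some vector satisfies (3.1) with strict inequalities. Suppose that MFCQ holds and $x$ is not a KT point. Adding a small positive multiple of this vector to a solution of (3.1) with $g^Ts<0$, and rescaling, gives an $s$ with

$$g^Ts<0,\qquad a_i^Ts=0\ \ (i\in\mathcal E),\qquad a_i^Ts<0\ \ (i\in\mathcal A),\qquad\|s\|_\infty<1. \tag{3.2}$$

Next we choose a tolerance that covers the Taylor remainders. Take $t_0\in(0,\rho^\circ]$ so small that the closed $2t_0$–neighbourhood of $X$, in the $\infty$–norm, lies in the open set of Assumption 2. Enlarge $M$ so that it also bounds the Hessians of $f$ and the $c_i$ on this neighbourhood. For $t\le t_0$ and any feasible point $d$ of $QP(x^{(k)},2t)$, Taylor's theorem gives

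$$|\Delta f-\Delta q|\le M\|d\|_2^2,\qquad h(x^{(k)}+d)\le\tfrac12mM\|d\|_2^2,$$

where $\|d\|_2^2\le4nt^2$. With $\eta=\min(\beta,\sigma,1-\sigma)$ and $\varepsilon(t)=4(m+1)nMt^2/\eta$, every such $d$ therefore satisfies

$$\tfrac12M\|d\|_2^2\le\varepsilon(t),\qquad|\Delta f-\Delta q|\le\eta\,\varepsilon(t),\qquad h(x^{(k)}+d)\le\eta\,\varepsilon(t). \tag{3.3}$$

Reduce $t_0$ if necessary so that $\varepsilon(t)\le u$ for $t\le t_0$. In a non-terminating run, Lemma 1 allows us to define

$$k(t)=\text{the first }k\text{ for which }\delta^{(k)}\le\varepsilon(t),\qquad0<t\le t_0 .$$

**Lemma 2** *Consider a non-terminating run under the standard assumptions, and let $k=k(t)$. Then $g^{(k)T}v\ge-2\varepsilon(t)$ for every feasible point $v$ of $QP(x^{(k)},t)$.*

**Proof** Write $\varepsilon=\varepsilon(t)$, and suppose that some feasible $v$ has $g^{(k)T}v<-2\varepsilon$. For every $\rho\ge t$ the point $v$ is feasible in $QP(x^{(k)},\rho)$. This subproblem is therefore compatible, and by (3.3) its solution satisfies

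$$\Delta q\ge-g^{(k)T}v-\tfrac12M\|v\|_2^2>\varepsilon. \tag{3.4}$$

Accepting such a step would give $\delta^{(k)}\ge\Delta q>\varepsilon$, which is false. So the inner loop, which starts at a radius of at least $\rho^\circ\ge t$, keeps halving while $\rho\ge t$. In particular it rejects the step $d$ computed for some $\rho\in[t,2t)$.

For this step, (3.3) and (3.4) give

$$\Delta f\ge\Delta q-(1-\sigma)\varepsilon\ge\sigma\Delta q\ge\sigma\varepsilon\ge\gamma h(x^{(k)}+d).$$

Thus test (b) holds, and $x^{(k)}+d$ is acceptable to $(h^{(k)},f^{(k)})$. Every filter entry is either $(u,-\infty)$, where $u\ge\varepsilon$, or comes from an h–type iteration $j<k$, where $h^{(j)}=\delta^{(j)}>\varepsilon$ by the minimality of $k$. Since $h(x^{(k)}+d)\le\beta\varepsilon$, the point is acceptable to all of them. So $d$ is accepted, a contradiction. *q.e.d.*

The theorem now follows by applying Lemma 2 to a step of the form $ts+o(t)$.

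**Theorem 1** (Fletcher, Leyffer and Toint [5]) *Under the standard assumptions, every run of the algorithm of Section 2 has one of the following outcomes.*

- (A) *Restoration does not deliver a point acceptable to the filter whose subproblem is compatible for some $\rho\ge\rho^\circ$.*
- (B) *The algorithm stops at a KT point of $P$.*
- (C) *The sequence $\{x^{(k)}\}$ is infinite and has a feasible accumulation point that is a KT point or violates MFCQ.*

**Proof** Assume that neither (A) nor (B) occurs, so that the run is non-terminating.

Suppose first that $\delta^{(k)}=0$ for some $k$, and take the first such $k$. Then $x^{(k)}$ is feasible, and $k(t)=k$ for all small $t$. If $s$ satisfies (3.1) at $x^{(k)}$ and $\|s\|_\infty\le1$, then $ts$ is feasible in $QP(x^{(k)},t)$ for small $t$, so Lemma 2 gives $g^{(k)T}s\ge-2\varepsilon(t)/t\to0$. Hence $x^{(k)}$ is a KT point, and Step 2 would have stopped the run.

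Thus every $\delta^{(k)}$ is positive. By Lemma 1 there are then infinitely many iterations, so every inner loop is finite. Moreover $k(t)\to\infty$ as $t\to0$. Let $t\to0$ along a sequence for which $x^{(k(t))}$ converges, say to $x^*$. This is an accumulation point of the iterates, and it is feasible because $h^{(k(t))}\le\varepsilon(t)=o(t)$.

Suppose that MFCQ holds at $x^*$ and that $x^*$ is not a KT point. Choose $s$ satisfying (3.2) at $x^*$. Evaluate $g$, $c_i$ and $a_i$ at $x^{(k(t))}$, and let $A$ be the matrix with columns $a_i$, $i\in\mathcal E$. By MFCQ and continuity, $A(A^TA)^{-1}$ exists and is bounded for small $t$. Put

$$v=ts-A(A^TA)^{-1}(c_{\mathcal E}+tA^Ts),$$

or $v=ts$ if $\mathcal E$ is empty. Since $c_{\mathcal E}=o(t)$ and $A^Ts\to0$, we have $v/t\to s$. For small $t$ the point $v$ is feasible in $QP(x^{(k(t))},t)$, because:

- $c_{\mathcal E}+A^Tv=0$ by construction, and $\|v\|_\infty\le t$ since $\|s\|_\infty<1$;
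- an inequality that is inactive at $x^*$ has $c_i+a_i^Tv\to c_i(x^*)<0$;
- an inequality that is active at $x^*$ has $(c_i+a_i^Tv)/t\le\varepsilon(t)/t+a_i^Tv/t\to\nabla c_i(x^*)^Ts<0$.

Lemma 2 now gives $g^Tv/t\ge-2\varepsilon(t)/t$. In the limit $\nabla f(x^*)^Ts\ge0$, contrary to (3.2). This establishes (C). *q.e.d.*

## 4 Discussion

The simplification comes from the order in which things are chosen. In [5] a subsequence is fixed first, and one must then show that an interval of good radii is wide enough to be met by the inner loop. Here the radius $t$ is fixed first, and the iteration $k(t)$ is chosen to suit it. At that iteration the infeasibility and the accepted predicted reduction are automatically at most $\varepsilon(t)$, while every filter entry has infeasibility at least $\varepsilon(t)$. There is no need to track the least infeasibility in the filter or to find constants that are uniform over a neighbourhood of $x^*$. The distinction between finitely and infinitely many h–type iterations survives only in the choice of $\mathcal S$ in Lemma 1.

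Several ingredients are inherited. The Taylor estimates, the acceptance calculation in Lemma 2, and the use of a comparison step with a normal correction all have counterparts in [5]. That paper also selects, in one of its two cases, the h–type iterations that set a new minimum of $h$ in the filter, and this is the closest precedent for $k(t)$. The fact that a filter with least infeasibility $\tau$ permits steps of length of order $\sqrt\tau$ underlies [6] and [10] as well as [5]. Karas, Oening and Ribeiro [7] prove a stronger feasibility result than Lemma 1 for a general slanting filter scheme, namely that all accumulation points are feasible. Looking at the first iterate that meets a tolerance is a standard device in complexity analysis [1]. We are not aware of an earlier proof that applies this device to $\delta^{(k)}$, or that obtains finiteness of the inner loop and stationarity from a single inequality.

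The proof also shows that two hypotheses can be weakened. First, apart from (3.3), it uses only that $\varepsilon(t)$ is positive and $o(t)$. If $f$ and the $c_i$ are merely $C^1$, their gradients are uniformly continuous on a compact neighbourhood of $X$. The first order Taylor remainders for $\|d\|_\infty\le2t$ are then $o(t)$ uniformly on $X$, so such a function $\varepsilon(t)$ still exists. Theorem 1 therefore holds with $C^1$ in place of $C^2$ in Assumption 2.

Second, global optimality of $d$ is used only in (3.4). That inequality, and hence Theorem 1, remains valid if Step 3 returns any feasible $d$ for which

$$q(d)\le\min\left\{g^{(k)T}v+\tfrac12\|B^{(k)}\|_2\,\|v\|_2^2\ :\ v\text{ feasible in }QP(x^{(k)},\rho)\right\}.$$

The problem on the right is convex. Its solution satisfies the condition, as does any feasible point with a lower value of $q$, so no nonconvex QP need be solved globally. This plays the role of the Cauchy-type decrease conditions used for other filter algorithms in [2] and [3].

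Finally we comment on the stopping test. In [5] it is phrased as "$d=0$ solves the subproblem", and the proof of Lemma 6 there takes this to hold whenever $x^{(k)}$ is a KT point. Step 2 makes that reading explicit. If one stops only when $d=0$ is a *global* solution, an indefinite $B^{(k)}$ can cause an endless inner loop at a KT point. An example is the unconstrained problem $f(x)=x^2$ at $x^{(k)}=0$ with $B^{(k)}=-1$. Our proof covers this variant too, since it uses Step 2 only after showing that $x^{(k)}$ is a KT point. For that variant, outcome (B) should be read as saying that some iterate is a KT point.
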